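# A Short Proof That Diameter-Based Reclustering Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose some clusters in a given clustering are too wide along two attributes, and we wish to narrow them without changing the number of clusters. Kuo, Ravi, Dao, Vrain and Davidson showed that deciding whether this can be done is NP-complete when the number of clusters is part of the input. We give a one-page proof by a direct reduction from vertex cover in arbitrary graphs. The instance consists of straight rows and columns of integer points, with two extra points per column. It needs no planar NP-complete problem, graph drawing or crossover gadget. We also include the standard coloring proof of their second theorem, in which the number of clusters is any fixed $k\ge 3$ and the number of attributes is part of the input.

## Introduction

Imagine a school that has divided its pupils into $k$ study groups. The teachers find that some groups span too many ages and too many reading levels. They set a limit on each range and ask for $k$ groups that respect both limits. Kuo et al. (2017) study such requests under the name *minimal clustering modification*, where the aim is to meet the request while moving as few objects as possible. Their main theorem says that even deciding whether two such limits can be met is NP-complete.

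Geometrically, the question is whether $k$ translates of an axis-parallel rectangle can cover a set of points in the plane. The hardness proofs we know for this problem lay out chains of points that act as wires. They either design a gadget for the places where wires cross, or start from a planar problem whose own hardness proof has already removed the crossings.

Our approach, shown in Figure 1, is to let straight wires run through each other. A vertex becomes a row of integer points, and an edge becomes a column joining two rows. Every point with two even coordinates needs its own unit square. This square extends left or right and, independently, up or down. A row constrains only the first choice and a column only the second, so crossings need no attention.

```
                    *
row 3   . A . A . A . A . A
                      .
                      A
                      .
row 2   . A . A . A . A . A
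                      .
                      A
                      .
row 1   . A . A . A . A . A
                    *
```

Figure 1: One column for the edge $\{1,3\}$. Every symbol is a data point, and `A` marks those with two even coordinates. With just one square per `A`, the squares on each row must extend left. The points `*` then pull the two end squares of the column apart, leaving a gap in it. An extra square at the left end of row 1 or row 3 repairs this.

The paper makes the following contributions.

- We prove the two-attribute theorem using no outside result except the NP-completeness of vertex cover.
- The proof treats the reclustering problem in full: the given clustering violates both bounds, and the new one must have exactly $k$ clusters.
- The instances have small integer coordinates and unit bounds, so they also give the known hardness of approximating the best common bound within a factor below 2.

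We review earlier work first, then state the results and conclude. Complete proofs are in the Appendix.

## Related Work

The theorems are known, and our contribution is the proof of the first. We describe the closest arguments and what we take from them.

**Clustering Modification.** The problem and both theorems are from Kuo et al. (2017). Their proofs are in a separate online appendix, which we have not seen. Our comparison is with the literature on the equivalent covering problem.

**Reductions with Crossover Gadgets.** Fowler, Paterson, and Tanimoto (1981) and Megiddo and Supowit (1984) proved that covering points by equal squares is NP-hard. Both reduce from 3-SAT, with closed chains for the variables and special configurations for clauses and crossings. The ideas that a chain of points can be covered in two ways, and that a square at a crossing can serve two chains, come from this line of work. In our construction there are no chains to route and no clauses, and crossings are not a separate case of the proof.

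**Reductions from Planar Problems.** The shortest earlier argument we know is that of Feder and Greene (1988), recently recounted in the Euclidean setting by Buchin et al. (2026). It draws a planar graph of maximum degree three and replaces its edges by odd paths, so that clusterings correspond to vertex covers. We follow it in starting from vertex cover. That argument relies on a crossover gadget to make the graph planar (Garey, Johnson, and Stockmeyer 1976), a further reduction to lower the degree (Garey and Johnson 1977), and a drawing with controlled distances and parities. Our proof removes all three steps. Ahn et al. (2011) start instead from planar 3-SAT and use variable, clause and connection gadgets.

**Parameterized Reductions.** Storing separate information in the horizontal and vertical offsets of a square is familiar from W[1]-hardness proofs (Marx 2005). Reserving covering objects by means of pairwise incompatible points is also standard. Like Herrera and Pérez-Lantero (2026), we call these points anchors.

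**Unbounded Dimension.** Megiddo (1990) used graph coloring to show that covering points by three cubes is NP-complete. Our proof of Theorem (2) is this kind of argument with an initial clustering added, and we claim no novelty for it.

## Complexity of Reclustering Under Diameter Bounds

A *$k$-clustering* is a partition into $k$ nonempty sets. The *diameter* of a cluster along an attribute is its largest value of that attribute minus its smallest. The **diameter-based reclustering problem** is the following.

**Given:** A set $P$ of $n$ objects with $\ell$ rational attributes, a $k$-clustering $\mathcal C$ of $P$, and rational bounds $\delta_1,\dots,\delta_\ell$.

**Requirement:** Decide whether $P$ has another $k$-clustering in which, for each $i$, every cluster has diameter at most $\delta_i$ along attribute $i$.

**Two dimensions.** The main result concerns two attributes and an unrestricted number of clusters.

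**Theorem (1).** *For $\ell=2$, with $k$ part of the input, the reclustering problem is NP-complete. This holds even if the objects are distinct points of $\{1,\dots,n\}^2$, $\delta_1=\delta_2=1$, and $\mathcal C$ violates both bounds.*

Rescaling the axes gives hardness for any other pair of positive rational bounds. Moreover, diameters in these instances are integers, so a diameter below 2 is at most 1. It is therefore NP-hard to approximate the least feasible common bound $\delta_1=\delta_2$ within any factor below 2, as first shown by Feder and Greene (1988).

**Many dimensions.** If the number of attributes may grow, three clusters already suffice for hardness.

**Theorem (2).** *For every fixed $k\ge3$, with $\ell$ part of the input, the reclustering problem is NP-complete. This holds even if every $\delta_i=1$ and $\mathcal C$ violates every bound.*

Both theorems are proved in the Appendix.

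## Conclusions and Future Work

The hardness of reclustering along two attributes follows directly from vertex cover, because a square can carry a horizontal and a vertical choice at once. The one inefficiency is that, for a vertex cover budget $t$, we repeat every edge $t+1$ times. This lets us ignore what an extra square might achieve at a crossing, at the cost of a larger instance. It would be interesting to find an equally short proof without the repetition.

## Appendix: Proofs

Both problems are in NP, since the diameters of a proposed clustering can be computed in polynomial time. Splitting a cluster never increases a diameter. So, when $k\le n$, a partition into at most $k$ parts that meets the bounds can be refined into a $k$-clustering that meets them.

### Proof of Theorem (1)

We reduce from Vertex Cover, which is NP-complete (Karp 1972): given a graph $G$ on $\{1,\dots,N\}$ and an integer $t$, decide whether some set of at most $t$ vertices meets every edge. We may assume that $G$ has an edge and that $1\le t\le N$.

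**Construction.** List the edges of $G$, **each one $t+1$ times**, as $u_1v_1,\dots,u_mv_m$ with $u_j<v_j$. Let $P$ be the union of the following sets of integer points, for $1\le v\le N$ and $1\le j\le m$:

$$
\begin{array}{ll}
\text{row } v: & (x,\,4v),\quad 1\le x\le 4m;\\[2pt]
\text{column } j: & (4j,\,y),\quad 4u_j\le y\le 4v_j;\\[2pt]
\text{pins of column } j: & (4j-1,\,4u_j-1)\ \text{ and }\ (4j-1,\,4v_j+1).
\end{array}
$$

An *anchor* is a point of $P$ with both coordinates even. Let $a$ be the number of anchors, and set $k=a+t$ and $\delta_1=\delta_2=1$.

The rows contain $2mN>t$ non-anchors, so $k<n=|P|$. Let $\mathcal C$ consist of $k-1$ singletons and one remaining cluster that includes $(1,4)$ and $(3,8)$. It violates both bounds, so any clustering that meets them differs from $\mathcal C$. Since $4mN<n\le 8mN$, all coordinates lie in $\{1,\dots,n\}$ and the construction takes polynomial time.

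A *cell* is a closed unit square with integer corners. A set of integer points has both diameters at most 1 exactly when it lies in a cell. It therefore suffices to show:

> $G$ has a vertex cover of size at most $t$ if and only if at most $a+t$ cells cover $P$.

Every cell has exactly one corner with both coordinates even, which we call its *base*. A cell is specified by its base and two independent directions in which it extends from there: left or right, and up or down.

**From a vertex cover to cells.** Let $X$ be a vertex cover with $|X|\le t$. Take one cell based at each anchor, with the following directions.

1. On row $v$: right if $v\in X$, and left otherwise.
2. On column $j$: up if $u_j\in X$, and down otherwise.
3. At $(4j-2,4u_j)$: down. At $(4j-2,4v_j)$: up.

The rules do not conflict, because the anchors in rule 3 lie on no column. Unspecified directions are arbitrary.

These cells cover every column, since both ends of a column are anchors. They cover every row except for the points $(1,4v)$ with $v\in X$, and we cover those with at most $t$ further cells.

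It remains to check the pin of column $j$ next to row $w$, where $w\in\{u_j,v_j\}$. If $w\in X$, the cell at $(4j-2,4w)$ covers it, by rules 1 and 3. If $w\notin X$, the other end of the edge is in $X$. The cell at $(4j,4w)$ then extends left, and it extends down if $w=u_j$ and up if $w=v_j$. So it covers the pin.

**From cells to a vertex cover.** Suppose at most $a+t$ cells cover $P$. For each anchor, select one of these cells that contains it. The selected cells are based at their anchors and so are distinct. Call the remaining cells *spare*; there are at most $t$ of them. Put

$$X=\{v:\ \text{some spare cell meets the strip } |y-4v|\le1\}.$$

These strips are at distance at least 2 from one another, so $|X|\le t$.

Suppose an edge $uv$, with $u<v$, has neither end in $X$. A cell meets at most one column, so one of the $t+1$ columns for $uv$, say column $j$, meets no spare cell. Thus the selected cells alone cover rows $u$ and $v$, column $j$, and its two pins.

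- *The rows.* Since $(0,4u)$ is not an anchor, the point $(1,4u)$ forces the cell at $(2,4u)$ to extend left. Then $(3,4u)$ forces the cell at $(4,4u)$ to extend left, and so on along the row. The same holds on row $v$.
- *The pins.* A cell containing the lower pin has its base in $\{4j-2,4j\}\times\{4u-2,4u\}$. The two candidates at height $4u-2$ are not in $P$, and the cell at $(4j-2,4u)$ extends left, away from the pin. So the cell at $(4j,4u)$ covers the pin and extends down. Symmetrically, the cell at $(4j,4v)$ extends up.
- *The column.* Going up column $j$, we must therefore find an anchor whose cell extends down while the next anchor's cell extends up. The point between these two anchors lies in no selected cell.

This is a contradiction, so $X$ is a vertex cover. ∎

### Proof of Theorem (2)

For each fixed $k\ge3$, it is NP-complete to decide whether a graph has a proper coloring with at most $k$ colors (Garey and Johnson 1979). Take a graph without isolated vertices, with edges $u_1v_1,\dots,u_\ell v_\ell$, where $\ell\ge1$.

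Represent vertex $w$ by the point $p_w$ whose $i$-th coordinate is $-1$ if $w=u_i$, is $1$ if $w=v_i$, and is $0$ otherwise. Add the $k-1$ points $(s/k,0,\dots,0)$ for $1\le s<k$, and set every $\delta_i=1$. In $\mathcal C$, the added points are singletons and the points $p_w$ form one cluster. That cluster has diameter 2 along every attribute.

A $k$-clustering that meets the bounds separates $p_{u_i}$ from $p_{v_i}$ for every $i$, so it gives a proper coloring.

Conversely, take a proper coloring with at most $k$ colors. Within a color class, the values of each coordinate lie either all in $[0,1]$ or all in $[-1,0]$. This remains true when the added points join the class of $v_1$. We obtain at most $k$ parts that meet the bounds, and we split them into exactly $k$. ∎

## References

Ahn, H.-K.; Bae, S. W.; Demaine, E. D.; Demaine, M. L.; Kim, S.-S.; Korman, M.; Reinbacher, I.; and Son, W. 2011. Covering points by disjoint boxes with outliers. *Computational Geometry* 44(3):178–190.

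Buchin, K.; Conradi, J.; Har-Peled, S.; Kalb, A.; Lahiri, A.; Plätz, L.; Rehs, C.; and Wong, S. 2026. On small pair decompositions for point sets. arXiv:2601.22728.

Feder, T., and Greene, D. H. 1988. Optimal algorithms for approximate clustering. In *Proceedings of the 20th ACM Symposium on Theory of Computing*, 434–444.

Fowler, R. J.; Paterson, M. S.; and Tanimoto, S. L. 1981. Optimal packing and covering in the plane are NP-complete. *Information Processing Letters* 12(3):133–137.

Garey, M. R., and Johnson, D. S. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics* 32(4):826–834.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Garey, M. R.; Johnson, D. S.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1(3):237–267.

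Herrera, L. H., and Pérez-Lantero, P. 2026. Parameterized complexity of Boxes Class Cover. arXiv:2612.32886.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum.

Kuo, C.-T.; Ravi, S. S.; Dao, T.-B.-H.; Vrain, C.; and Davidson, I. 2017. A framework for minimal clustering modification via constraint programming. In *Proceedings of the 31st AAAI Conference on Artificial Intelligence*.

Marx, D. 2005. Efficient approximation schemes for geometric problems? In *Proceedings of the 13th European Symposium on Algorithms*, 448–459.

Megiddo, N. 1990. On the complexity of some geometric problems in unbounded dimension. *Journal of Symbolic Computation* 10:327–334.

Megiddo, N., and Supowit, K. J. 1984. On the complexity of some common geometric location problems. *SIAM Journal on Computing* 13(1):182–196.
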